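\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Sel}{Sel}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\be}{{\bm{e}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The sparsity threshold for root-$n$ inference with high-dimensional exchangeable arrays}
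\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how sparse a high-dimensional linear regression has to be for its coefficients to be estimable at rate $n^{-1/2}$ from a separately or jointly exchangeable array with about $n$ units in each dimension. Existing methods require the number $s$ of nonzero coefficients to be below $\sqrt n$. The answer turns out to depend on the cluster coherence $\phi$, which measures the operator norm of the second moment matrix of the regressors given the latent variable of one unit. Suppose that the data are sub-Gaussian, the regressors are well conditioned, and their number $p$ satisfies $s^2\le p\le\exp(n^{o(1)})$. Then, up to powers of $\log(pn)$, the threshold is $s=n^{3/2}$ if $\phi\le n^{1-\eps}$ and $s=\sqrt n$ if $\phi\ge n^{1+\eps}$. The upper bound holds for every linear functional of the projection coefficient. It needs neither exogeneity nor sparsity of the inverse covariance matrix. If the efficient direction $\Sigma^{-1}a$ of the functional is approximately sparse and the least squares score is nondegenerate, the multiplier bootstrap also gives asymptotically exact simultaneous confidence intervals.
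\end{abstract}

\maketitle

\section{Introduction}

Regressions on market--product data, bilateral trade flows and other arrays often involve very many controls. A two-way array with $n$ units on each side has $n^2$ cells, but cells that share a unit are dependent, and sample means typically converge at rate $n^{-1/2}$. High-dimensional theory for such data has therefore treated $n$ as the sample size. Chiang, Kato and Sasaki \cite{CKS}, henceforth CKS, obtain the Lasso rate $(s\log p/n)^{1/2}$, where $s$ is the number of nonzero coefficients among $p$. Debiased inference under multiway clustering asks for first-stage errors of order $o(n^{-1/4})$ \cite{CKMS,Chen}. Together these lead to the condition
\begin{equation}\label{eq:old}
s\log p=o(\sqrt n).
\end{equation}

This is a severe restriction. A trade network of $200$ countries has about $40{,}000$ cells, whereas $\sqrt n$ is about $14$. On the other hand, an array whose entries are constant along rows is just a sample of size $n$, and for such samples \eqref{eq:old} is known to be essentially necessary \cite{CaiGuo}. The question is which arrays are subject to \eqref{eq:old}, and what replaces it for the others.

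We answer this question in terms of one quantity. The \emph{cluster coherence} $\phi$ is the size of $\|\E[XX^T\mid U]\|_{\op}$, where $X$ is the vector of regressors in a cell and $U$ is the latent variable of one of its units. Roughly, $\phi$ counts the regressors that vary at the level of a unit. Consider sub-Gaussian arrays with well-conditioned regressors and comparable cluster sizes. Let $s\asymp n^{\alpha}$ and $\phi\asymp n^{\gamma}$, with $s^2\le p\le\exp(n^{o(1)})$. We show that uniformly root-$n$ consistent estimation of a coefficient is possible or impossible according to the following table.
\[
\begin{array}{c|ccc}
 & \alpha<1/2 & 1/2<\alpha<3/2 & \alpha>3/2\\ \hline
\gamma<1 & \text{possible} & \text{possible} & \text{impossible}\\
\gamma>1 & \text{possible} & \text{impossible} & \text{impossible}
\end{array}
\]
The threshold thus jumps from $\sqrt n$ to its cube when the coherence falls polynomially below $n$. In that case the number of nonzero coefficients may greatly exceed the number of units. More precisely, for $\gamma<1$ and $\alpha<2$, the minimax rate is $n^{-1/2}+s/n^2$ up to logarithms. The coefficient is defined as a linear projection, so no exogeneity is imposed. The regressors need not have any randomness of their own at the level of a cell.

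The main work is the upper bound. When $\phi$ is close to $n$, the coefficient vector can in general be estimated only very slowly, so the usual bound on the bias by a product of two first-stage errors is of no use. We instead construct a large set of regressors that misses only about $s/n^2$ of the squared norm of the coefficient vector. The key is an inequality comparing the fourth and second moments of a gradient iterate, with an additive error of order $1/n$ up to logarithms. It shows that cluster noise, even when much larger than a signal, cannot hide that signal with probability close to one. We then construct a correction that balances the selected regressors up to mean-zero errors, and all other regressors to accuracy about $1/n$. The estimator runs in polynomial time. It uses many sample splits and is meant to locate the threshold, not to be used as it stands in small samples.

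\subsection{Relation to the literature}
For independent observations, debiased inference goes back to \cite{BCH,JM14,vdG,ZZ}. The necessity of $s\lesssim\sqrt n/\log p$ was shown in \cite{CaiGuo,JM18,RSZZ}, and our lower bound adapts the sparse mixture argument of those papers to the two levels of an array. A recent reduction of the remainder of the double Lasso is given in \cite{CST}.

For arrays, CKS develop the Hoeffding decomposition, the central limit theorems and the multiplier bootstraps that we use. They verify the restricted eigenvalue condition for two-way arrays with $s=o(n)$. The debiased methods of \cite{CKMS,Chen,ChenChiang} all work with the number of clusters as the effective sample size. These papers do not restrict the coherence, and our lower bound shows that without some such restriction the exponent in \eqref{eq:old} cannot be improved. That a design generated by $n$ units can support sparsity of order $n^2$ was seen in \cite{HRS}, for the recovery of a fixed vector from a particular antenna array. That paper does not treat clustered errors or inference.

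Several devices in our construction have antecedents. Independent subsamples are used to reduce bias in \cite{NR}, and unbiased estimates of polynomials in a covariance matrix replace its inverse in \cite{KV}. The deterministic part of our screening argument is the standard analysis of greedy selection; see \cite{SSZ}. The balancing step is a version of the golfing scheme \cite{Gross,CP} and resembles the iterated truncation in \cite{LV}. To our knowledge, the moment comparison, its use for screening below the noise level, and the thresholds in the table are new.

\subsection{Notations and organization}
We write $[p]=\{1,\dots,p\}$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. For a random vector $V$, let $\|V\|_{L^q}=(\E\|V\|^q)^{1/q}$. The sub-exponential and sub-Gaussian Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The coordinate projection onto a set $S$ is $P_S$, and $x_S=P_Sx$. Throughout, $L=\log(pn)$.

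Section \ref{sec:sep} treats separately exchangeable arrays, and Section \ref{sec:joint} jointly exchangeable arrays. Section \ref{sec:app} contains two applications. All proofs are in the Appendix.

\section{Separately exchangeable arrays}\label{sec:sep}

Fix $K\ge2$. We observe $Z_{\bi}=(Y_{\bi},X_{\bi}^T)^T\in\R^{1+p}$ for $\bi\in\prod_{k=1}^K[N_k]$, and put $n=\min_kN_k$. As in CKS, we condition on the global latent variable, so that
\begin{equation}\label{eq:AH}
Z_{\bi}=\mathfrak g\big((U_{\bi\odot\be})_{\be\in\{0,1\}^K\setminus\{\bm0\}}\big),
\end{equation}
where the $U$'s are i.i.d.\ uniform variables and $\odot$ is the entrywise product. The map $\mathfrak g$ may change with $n$. Let $Z=(Y,X^T)^T$ be a generic cell, and let $U_1,\dots,U_K$ be the latent variables of its $K$ units, that is, those for which $\be$ has a single nonzero entry. Define
\[
\Sigma=\E[XX^T],\qquad \beta=\Sigma^{-1}\E[XY].
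\]
The target is $a^T\beta$ for a given unit vector $a\in\R^p$. For a known constant $\kappa\ge2$, we assume that
\begin{equation}\label{eq:reg}
\|u^TZ\|_{\psi_2}\le\kappa\|u\|\quad\text{for all }u\in\R^{1+p},\qquad \kappa^{-1}I\preceq\Sigma\preceq\kappa I .
\end{equation}
This condition concerns only the law of a single cell. Dependence enters through the next definition.

\begin{definition}[Cluster coherence]
The cluster coherence of a set $S\subset[p]$ of regressors is
\[
\phi(S)=\max_{1\le k\le K}\Big\|\,\big\|\E[X_SX_S^T\mid U_k]\big\|_{\op}\Big\|_{\psi_1}.
\]
\end{definition}

\begin{example}
Under \eqref{eq:reg}, bounding the operator norm by the trace gives $\phi(S)\le\kappa^2|S|$. This order is attained by regressors that depend on one index only. At the other extreme, let $K=2$ and $X_{ij}=A_i\odot B_j$, where the $A_i$ and $B_j$ are independent vectors of random signs. Then $\E[XX^T\mid U_k]=I$, so $\phi([p])$ is bounded for every $p$, although the $2n$ vectors $A_i,B_j$ determine the whole design.
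\end{example}

We let the user specify a set $J\subset[p]$ of regressors whose dependence is left unrestricted, and we bound only $\phi(J^c)$. The main case is $J=\varnothing$. The choice $J=[p]$ imposes nothing. Sparsity is measured by
\[
\nu(T)=\frac{|T\cap J|}{n}+\frac{|T\setminus J|}{n^2},\qquad T\subset[p],\qquad\text{and}\qquad \nu_\beta=\nu(\supp\beta).
\]
For a known constant $\eps\in(0,1/2]$, we assume that
\begin{equation}\label{eq:growth}
\phi(J^c)\le n^{1-\eps},\qquad \nu_\beta\le n^{-\eps},\qquad \log p\le n^{\eps/100}.
\end{equation}

\subsection{Root-$n$ estimation for separately exchangeable arrays}
Put
\[
R=\lceil L^2\rceil,\quad F=(R+2)^2,\quad m=\lfloor n/(KFL)\rfloor,\quad \eta=1/\kappa,\quad \omega=n^{-\eps/4}.
\]
The \emph{folds} are the diagonal blocks $\{(f-1)m+1,\dots,fm\}^K$, $f\in[F]$. The \emph{main sample} consists of the cells all of whose indices exceed $Fm$. It retains at least a fraction $1-1/L$ of the units in each dimension. The folds are i.i.d.\ and independent of the main sample. Let $\calT$ be the $\sigma$-field that they generate.

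Give regressor $\ell$ the weight $w_\ell=m^{-1/2}$ if $\ell\in J$ and $w_\ell=m^{-1}$ otherwise, and let $w(S)=(\sum_{\ell\in S}w_\ell^2)^{1/2}$. For $v\in\R^p$ and a budget $\varpi>0$, define
\[
\tau(v,\varpi)=\min\big\{\tau\ge0: w(\{\ell:|v_\ell|>\tau w_\ell\})\le\varpi\big\},\qquad
\Sel(v,\varpi)=\{\ell:|v_\ell|>\tau(v,\varpi)w_\ell\}.
\]
When $J=\varnothing$ and there are no ties, $\Sel(v,\varpi)$ picks the $\lfloor\varpi^2m^2\rfloor$ largest nonzero entries of $v$ in absolute value.

We shall solve $\Sigma x=b$ approximately for $b=\E[XY]$ and for $b=a$. On a fold, let $\hat\Sigma$ be the mean of $X_{\bi}X_{\bi}^T$. Let $\hat b$ be the mean of $X_{\bi}Y_{\bi}$ in the first case and $\hat b=a$ in the second, and put $\hat g(x)=\hat b-\hat\Sigma x$. \emph{Each evaluation of $\hat g$ or $\hat\Sigma$ below uses a new fold.} For $S\subset[p]$, let $\Fit(S)$ be the last term of the iteration
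\begin{equation}\label{eq:fit}
x_0=0,\qquad x_t=x_{t-1}+\eta P_S\,\hat g(x_{t-1}),\quad t=1,\dots,R.
\end{equation}

\smallskip
\noindent\underline{Step 1} (screening). Start from $S_0=\varnothing$ and let
\[
S_j=S_{j-1}\cup\Sel\big(\hat g(\Fit(S_{j-1})),\omega\big),\quad j=1,\dots,R.
\]
Return $S_R$ and $\Fit(S_R)$. For $b=\E[XY]$, call these $\hat S$ and $\hat\beta$. For $b=a$, call the returned vector $\tilde r$. The two runs share the same $R^2+2R$ folds.

\smallskip
\noindent\underline{Step 2} (balancing). On $R+1$ further folds, compute $v_0=a-\hat\Sigma\tilde r$ and
\begin{equation}\label{eq:bal}
a_t=P_{\hat S\cup\Sel(v_t,L^{-3})}\,v_t\quad(0\le t\le R),\qquad v_{t+1}=a_t-\eta\hat\Sigma a_t\quad(0\le t<R).
\end{equation}
Let $\hat r=\tilde r+\eta\sum_{t=0}^{R-1}a_t$.

\smallskip
\noindent\underline{Step 3} (correction). Let $\hat\zeta_{\bi}=(\hat r^TX_{\bi})(Y_{\bi}-X_{\bi}^T\hat\beta)$, and let $\bar\zeta$ be its mean over the main sample. The estimator is
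\[
\hat\psi(a)=a^T\hat\beta+\bar\zeta .
\]

To state the result, let $\zeta_{\bi}=(a^T\Sigma^{-1}X_{\bi})(Y_{\bi}-X_{\bi}^T\beta)$ be the least squares score, and define
\[
e(a)=\min\big\{\|(\Sigma^{-1}a)_{T^c}\|:\nu(T)\le n^{-\eps}\big\}.
\]
For $J=\varnothing$, this is the distance from $\Sigma^{-1}a$ to the vectors with at most $n^{2-\eps}$ nonzero entries.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Conditions \eqref{eq:reg} and \eqref{eq:growth} hold. There are constants $C$ and $n_0$, depending only on $\kappa$, $K$ and $\eps$, with the following property. For $n\ge n_0$ and every unit vector $a$, there is an event in $\calT$ of probability at least $1-(pn)^{-5}$ on which
\begin{equation}\label{eq:main}
\big|\E[\hat\psi(a)\mid\calT]-a^T\beta\big|\le C\big(L^{16}\nu_\beta+n^{-1/2-\eps/8}\big),\qquad \Var(\hat\psi(a)\mid\calT)\le\frac Cn .
\end{equation}
On the same event, for each cell $\bi$ of the main sample, the conditional $\psi_1$-norm of $\hat\zeta_{\bi}$ is at most $C$, and
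\begin{equation}\label{eq:score}
\E[(\hat\zeta_{\bi}-\zeta_{\bi})^2\mid\calT]^{1/2}\le C\,(e(a)+1/L).
\end{equation}
\end{theorem}

For $J=\varnothing$ and $s=|\supp\beta|$, the theorem gives
\[
\hat\psi(a)-a^T\beta=O_P\Big(\frac1{\sqrt n}+\frac{sL^{16}}{n^2}\Big),
\]
whatever the value of $e(a)$. If moreover $sL^{16}=o(n^{3/2})$ and $e(a)\to0$, then $\hat\psi(a)-a^T\beta$ equals the mean of $\zeta_{\bi}$ over the main sample up to $o_P(n^{-1/2})$.

\begin{remark}[Why the bias is small]
The conditional bias equals $(a-\Sigma\hat r)^T(\hat\beta-\beta)$. The first factor need not tend to zero in norm, and the second may do so very slowly. However, Step 2 makes the first factor a sum of mean-zero terms, a negligible term, and a vector that vanishes on $\hat S$. For $J=\varnothing$, the entries of that vector are of order $1/n$ up to logarithms. Since $\hat\beta$ is supported on $\hat S$, the vector meets only $\beta_{\hat S^c}$. Step 1 makes $\|\beta_{\hat S^c}\|$ of order $\sqrt s/n$ up to logarithms, with no contribution from the coherence.
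\end{remark}

\subsection{Lower bound and the sparsity threshold}
Let $\calP(s,\phi)$ be the class of arrays \eqref{eq:AH} that satisfy \eqref{eq:reg}, $|\supp\beta|\le s$ and $\phi([p])\le\phi$. Let $N_*$ be the product of the two smallest of $N_1,\dots,N_K$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $\kappa_0$ and $c>0$ such that, if $\kappa\ge\kappa_0$, $s\ge2$, $\phi\ge3$ and $p\ge s^2$, then every estimator $\check\beta_1$ satisfies
\[
\sup_{\calP(s,\phi)}\Prob\left(|\check\beta_1-\beta_1|\ge c\left\{\frac1{\sqrt n}+\frac{\min(s,N_*)}{N_*}+\frac{\min(s,\sqrt\phi,n)}{n}\right\}\right)\ge\frac14 .
\]
\end{theorem}

Call $\beta_1$ \emph{root-$n$ estimable} if $\sqrt n(\check\beta_1-\beta_1)$ is bounded in probability, uniformly over $\calP(s,\phi)$, for some sequence of estimators.

\begin{corollary}[Sparsity threshold]\label{cor:phase}
Let $\kappa\ge\kappa_0$, $s=\lceil n^\alpha\rceil$ and $\phi=3n^\gamma$ with $\alpha>0$ and $\gamma\ge0$. Suppose that $N_*=O(n^2)$, $p\ge s^2$ and $\log p=n^{o(1)}$.
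\begin{enumerate}
\item[(i)] If $\alpha<1/2$, or if $\gamma<1$ and $\alpha<3/2$, then $\beta_1$ is root-$n$ estimable.
\item[(ii)] If $\alpha>3/2$, or if $\gamma>1$ and $\alpha>1/2$, then $\beta_1$ is not root-$n$ estimable.
\item[(iii)] If $\gamma<1$ and $\alpha<2$, then the minimax rate in probability is $n^{-1/2}+s/n^2$, up to a factor $L^{16}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with CKS]
Proposition 2 of CKS assumes that each of the $p$ coordinates of $\E[X(Y-X^T\beta)\mid U_k]$ has variance bounded away from zero. Under \eqref{eq:reg}, inequality \eqref{eq:bessel} below bounds the sum of these variances by $C\phi([p])$. Their assumption therefore forces $\phi([p])\gtrsim p$. For $p\ge n^{1+\eps}$, it describes designs in the second row of our table.
\end{remark}

\subsection{Multiplier bootstrap for separately exchangeable arrays}
Let $a^1,\dots,a^d$ be unit vectors, with $2\le d\le p$. Compute all the estimators $\hat\psi(a^j)$ from the same folds, and denote the corresponding scores by $\hat\zeta^j_{\bi}$ and $\zeta^j_{\bi}$. Let $\bar\zeta^j_{k,i}$ be the mean of $\hat\zeta^j_{\bi}$ over the cells of the main sample with $i_k=i$. The bootstrap statistic of CKS is
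\[
S^{MB}_j=\sum_{k=1}^K\frac1{N_k-Fm}\sum_{i=Fm+1}^{N_k}G_{k,i}\,(\bar\zeta^j_{k,i}-\bar\zeta^j),
\]
where the $G_{k,i}$ are independent standard normal variables. For $\vartheta\in(0,1)$, let $\hat c_\vartheta$ be the $\vartheta$-quantile of $\max_j|S_j^{MB}|$ given the data.

\begin{theorem}[Simultaneous confidence intervals]\label{thm:boot}
Consider a sequence of arrays satisfying \eqref{eq:reg} and \eqref{eq:growth}, with $n\to\infty$ and $\max_k\log N_k\le n^{1/8}$. Suppose that $\sqrt nL^{17}\nu_\beta\to0$, that $\max_je(a^j)\to0$, and that
\begin{equation}\label{eq:nondeg}
\min_{j,k}\Var(\E[\zeta^j\mid U_k])\ge\underline\sigma^2
\end{equation}
for a constant $\underline\sigma>0$. Then
\[
\Prob\big(|\hat\psi(a^j)-(a^j)^T\beta|\le\hat c_\vartheta\ \text{ for all }j\in[d]\big)\to\vartheta .
\]
\end{theorem}

\section{Jointly exchangeable arrays}\label{sec:joint}

Now suppose that $Z_{\bi}$ is observed for all $K$-tuples $\bi$ of distinct elements of $[n]$, and that
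\begin{equation}\label{eq:AHJ}
Z_{\bi}=\mathfrak g\big((U_{\{\bi\odot\be\}^+})_{\be\in\{0,1\}^K\setminus\{\bm0\}}\big),
\end{equation}
where $\{\bi\odot\be\}^+$ is the set of nonzero entries of $\bi\odot\be$. The generic cell is $Z_{(1,\dots,K)}$, and its unit-level variables are $U_k=U_{\{k\}}$. Cluster coherence and the class $\calP(s,\phi)$ are defined as before.

Only the sample split changes. Divide the first $KFm$ units into $KF$ blocks of size $m$, and arrange these in $F$ groups of $K$ blocks. Each fold is the Cartesian product of the blocks in one group. The main sample consists of the tuples formed from the other $n'=n-KFm$ units. The bootstrap statistic uses one multiplier for each of these units:
\[
S_j^{MB}=\frac1{n'}\sum_{i}G_i\sum_{k=1}^K(\bar\zeta^j_{k,i}-\bar\zeta^j).
\]

\begin{theorem}[Jointly exchangeable arrays]\label{thm:joint}
Theorems \ref{thm:upper} and \ref{thm:lower} and Corollary \ref{cor:phase} hold for the arrays \eqref{eq:AHJ}, with $N_k=n$ and $N_*=n^2$. Theorem \ref{thm:boot} holds when \eqref{eq:nondeg} is replaced by
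$\min_j\Var\big(\sum_{k=1}^Kh^j_k(U_1)\big)\ge\underline\sigma^2$, where $h_k^j(u)=\E[\zeta^j\mid U_k=u]$.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Regression with two-way fixed effects}
If every regressor contains a substantial additive row effect, the coherence is of order $p$. Fixed effects remove this source of coherence. Let $K=2$, and consider the double differences
\[
\tilde Z_{ij}=\tfrac12\big(Z_{2i,2j}-Z_{2i,2j-1}-Z_{2i-1,2j}+Z_{2i-1,2j-1}\big).
\]
They are unchanged when row and column effects are added to $Z_{ij}$. Their projection coefficient $\tilde\beta$ is the population two-way fixed effects coefficient.

\begin{proposition}\label{prop:fe}
Suppose that $\tilde Z$ satisfies \eqref{eq:reg}, that $\log p=n^{o(1)}$, and that
\[
\big\|\,\|\Cov(X\mid U_k)\|_{\op}\big\|_{\psi_1}\le n^{1-\eps},\qquad k=1,2.
\]
If $|\supp\tilde\beta|=O(n^{3/2}/L^{16})$, then the estimator computed from $(\tilde Z_{ij})$, with $J=\varnothing$ and with $\eps/2$ in place of $\eps$, satisfies $\hat\psi(a)-a^T\tilde\beta=O_P(n^{-1/2})$ for every unit vector $a$.
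\end{proposition}

The conditional means $\E[X\mid U_k]$ are unrestricted here.

\subsection{Dyadic regression with unit-level and pair-level controls}
A gravity equation may contain more than $n$ candidate characteristics of countries, together with many characteristics of pairs. Put the former in $J$, and suppose that the latter have coherence at most $n^{1-\eps}$. Let $s_1$ and $s_2$ be the numbers of nonzero coefficients in the two groups. Under the other conditions of Theorem \ref{thm:joint}, the estimation error is
\[
O_P\Big(\frac1{\sqrt n}+L^{16}\Big(\frac{s_1}n+\frac{s_2}{n^2}\Big)\Big).
\]
The $\sqrt n$ limit in \eqref{eq:old} thus applies only to the unit-level controls.

\section{Summary}
For sub-Gaussian arrays with well-conditioned regressors and comparable cluster sizes, we have located the sparsity threshold for root-$n$ estimation when $s^2\le p\le\exp(n^{o(1)})$. It is $n^{3/2}$ when the cluster coherence is polynomially smaller than $n$, and $\sqrt n$ when it is polynomially larger. We have not determined the logarithmic factors or the behavior at $\phi=n^{1+o(1)}$. When $N_*\gg n^2$, both bounds remain valid, but they need not match.

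\appendix
\section*{Appendix}

In Appendices \ref{app:mom} and \ref{app:screen} and in the proof of Theorem \ref{thm:upper}, we assume \eqref{eq:reg} and \eqref{eq:growth}. Constants $c,C>0$ depend only on $\kappa$, $K$ and $\eps$, and $n$ is large in terms of these. Put $\rho=1-\kappa^{-2}$ and $\rho_1=(1+\rho)/2$. We use without comment that
\[
L^{60}\le n^\eps,\qquad cn/L^5\le m\le n/K,\qquad \frac{\phi(J^c)+1}{m}\le\omega^2,\qquad L^4\omega\le1,\qquad \rho_1^R\le n^{-2}.
\]
The variable $Y$ is coordinate $0$ of $Z$. We identify $\R^p$ with the vectors in $\R^{1+p}$ whose coordinate $0$ vanishes, and write $\Pi=P_{[p]}$. Let $\Gamma=\E[ZZ^T]$, so that $\|\Gamma\|_{\op}\le C$. For a fold, let $\Xi$ be the mean of $Z_{\bi}Z_{\bi}^T-\Gamma$ over that fold. This is a centered symmetric random matrix.

\section{Moment inequalities for a fold}\label{app:mom}

We need two standard inequalities for vectors in a Euclidean space. First, if the $V_i$ are independent and centered and $q\ge2$, then
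\begin{equation}\label{eq:MZ}
\Big\|\sum_iV_i\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_i\|V_i\|_{L^q}^2\Big)^{1/2}.
\end{equation}
This follows from symmetrization and the Kahane--Khintchine inequality. By Minkowski's inequality it extends to vectors that are independent and centered conditionally on a $\sigma$-field. For $q=4$ it holds for all martingale differences, by Burkholder's inequality \cite{Burk}. Second, for independent $V_i$, the Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LT} gives
\begin{equation}\label{eq:HJ}
\Big\|\sum_iV_i\Big\|_{L^4}\le C\Big\|\sum_iV_i\Big\|_{L^2}+C\Big\|\max_i\|V_i\|\Big\|_{L^4}.
\end{equation}

\begin{lemma}\label{lem:mom}
Fix $z,u\in\R^{1+p}$. There is a decomposition $\Pi\Xi z=\xi'+\xi''$, linear in $z$, such that for all $q\ge2$ and $\ell\in[p]$,
\begin{equation}\label{eq:noise}
\|\xi'\|_{L^q}\le Cq^2\omega\|z\|,\qquad \|\xi''_\ell\|_{L^q}\le Cq^2w_\ell\|z\|,\qquad \|u^T\Xi z\|_{L^q}\le\frac{Cq^2\|u\|\|z\|}{\sqrt m}.
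\end{equation}
Moreover, for every matrix $B$ with $1+p$ columns,
\begin{equation}\label{eq:42}
\|B\Xi z\|_{L^4}\le C\|B\Xi z\|_{L^2}+\frac{CL}{m}\|B\|_F\|z\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=h(Z)$ be a vector-valued function of a cell. Use the Hoeffding decomposition \cite[Lemma 1]{CKS} to write the centered fold mean of $h$ as $H(h)+Q(h)$. Here the H\'ajek projection $H(h)$ is a sum of $Km$ independent terms, each distributed as one of $m^{-1}(\E[h\mid U_k]-\E h)$. The remainder $Q(h)$ collects the components that involve at least two indices, and it is orthogonal to $H(h)$.

Each summand in such a component has $L^q$-norm at most $2^K\|h\|_{L^q}$. If the component involves index $k$, then its summands with different values of $i_k$ are independent and centered, given the latent variables that do not involve index $k$ \cite[Lemma 3]{CKS}. Apply \eqref{eq:MZ} in two of the indices and the triangle inequality in the others. Together with \eqref{eq:MZ} for $H(h)$, this yields
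\begin{equation}\label{eq:HQ}
\|H(h)\|_{L^q}\le C\sqrt{q/m}\,\max_k\|\E[h\mid U_k]\|_{L^q},\qquad \|Q(h)\|_{L^q}\le\frac{Cq}{m}\|h\|_{L^q}.
\end{equation}

By \eqref{eq:reg} and Minkowski's inequality over the rows of $B$, we have $\|BZ\|_{L^{2q}}\le C\sqrt q\|B\|_F$. Hence $h_B=BZZ^Tz$ satisfies
\begin{equation}\label{eq:hB}
\|h_B\|_{L^q}\le Cq\|B\|_F\|z\|.
\end{equation}
The choice $B=u^T$ gives the third bound in \eqref{eq:noise}.

Let $\xi'=H(X_{J^c}Z^Tz)$ and $\xi''=\Pi\Xi z-\xi'$. For $\ell\notin J$ we have $\xi''_\ell=Q(X_\ell Z^Tz)$, and for $\ell\in J$ we have $\xi''_\ell=(\Xi z)_\ell$. So the second bound follows from \eqref{eq:HQ}, \eqref{eq:hB} and the third bound. For the first, test against unit vectors and use the conditional Cauchy--Schwarz inequality to get
\begin{equation}\label{eq:bessel}
\big\|\E[X_{J^c}Z^Tz\mid U_k]\big\|^2\le\big\|\E[X_{J^c}X_{J^c}^T\mid U_k]\big\|_{\op}\,\E[(Z^Tz)^2\mid U_k].
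\end{equation}
Thus $\|\E[X_{J^c}Z^Tz\mid U_k]\|_{L^q}\le Cq\sqrt{\phi(J^c)}\|z\|$, and \eqref{eq:HQ} applies.

Finally, $B\Xi z=H(h_B)+Q(h_B)$, and $\|Q(h_B)\|_{L^4}\le C\|B\|_F\|z\|/m$. By \eqref{eq:hB} with $q=L\ge4$, the largest of the $Km$ terms of $H(h_B)$ has $L^4$-norm at most $C(Km)^{1/L}L\|B\|_F\|z\|/m$, where $(Km)^{1/L}\le e$. Orthogonality gives $\|H(h_B)\|_{L^2}\le\|B\Xi z\|_{L^2}$. Now \eqref{eq:42} follows from \eqref{eq:HJ}.
\end{proof}

Apply Markov's inequality to \eqref{eq:noise} with $q=10L$. With probability at least $1-(pn)^{-9}$,
\begin{equation}\label{eq:regular}
\|\xi'\|\le CL^2\omega\|z\|,\qquad |\xi''_\ell|\le CL^2w_\ell\|z\|\ \text{ for all }\ell,\qquad |u^T\Xi z|\le \frac{CL^2\|u\|\|z\|}{\sqrt m}.
\end{equation}
We then call the fold \emph{regular} for $(z,u)$, and omit $u$ when it is zero. The same probability bound holds if $z$ and $u$ are functions of earlier folds. Regularity implies, simultaneously for all $S\subset[p]$,
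\begin{equation}\label{eq:allS}
\|P_S\Xi z\|\le CL^2(\omega+w(S))\|z\|.
\end{equation}
We also record a deterministic fact. If $v=v'+v''$ and $|v''_\ell|\le\lambda w_\ell$ for all $\ell$, then
\begin{equation}\label{eq:tau}
\tau(v,\varpi)\le\lambda+\|v'\|/\varpi .
\end{equation}
Indeed, $|v_\ell|>(\lambda+\|v'\|/\varpi)w_\ell$ implies $|v'_\ell|>w_\ell\|v'\|/\varpi$, and the set of such $\ell$ has weight at most $\varpi$.

\section{Screening below the noise level}\label{app:screen}

Let $b$ be $\E[XY]$ or $a$, and put $\iota=1$ or $\iota=0$, respectively. Then $\|b\|\le C$ and
\[
\hat g(x)=b-\Sigma x+\Pi\Xi z\qquad\text{with }z=(\iota,-x^T)^T .
\]
Let $x^*=\Sigma^{-1}b$. For $S\subset[p]$, let $x^S$ minimize $(x-x^*)^T\Sigma(x-x^*)$ over the vectors supported on $S$, and let $\calE(S)$ be the minimum. The vector $g^S=b-\Sigma x^S$ vanishes on $S$. Also $\|x^S\|\le C$, $\calE(S)\le C$ and $\|g^S\|^2\le\kappa\calE(S)$.

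Part (ii) of the next lemma is the central estimate. The standard deviation of $\hat g_\ell$ may be of order $m^{-1/2}$, but the loss in (ii) is only of order $L/m$.

\begin{lemma}[One round of screening]\label{lem:round}
Fix $S$ with $w(S)\le2L\omega$. Let $x_R=\Fit(S)$ and $\hat g=\hat g(x_R)$.
\begin{enumerate}
\item[(i)] With probability at least $1-(pn)^{-8}$,
\[
\|x_R-x^S\|\le CL^3\omega\qquad\text{and}\qquad\tau(\hat g,\omega)\le C\big(L^3+\sqrt{\calE(S)}/\omega\big).
\]
\item[(ii)] For every $\ell\in[p]$, we have $\Prob\big(|\hat g_\ell|\ge|g^S_\ell|-3L/m\big)\ge c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Xi_1,\dots,\Xi_{R+1}$ correspond to the folds used. Put $z_t=(\iota,-x_t^T)^T$ and $M=P_S-\eta P_S\Gamma P_S$. Then $\|M\|_{\op}\le\rho$, and \eqref{eq:fit} reads
\begin{equation}\label{eq:rec}
x_t-x^S=M(x_{t-1}-x^S)+\eta P_S\Xi_tz_{t-1}.
\end{equation}

(i). With the stated probability, fold $t$ is regular for $z_{t-1}$ for every $t\le R+1$. Since $\|z_{t-1}\|\le C+\|x_{t-1}-x^S\|$, inequalities \eqref{eq:allS} and \eqref{eq:rec} then give
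\[
\|x_t-x^S\|\le\rho_1\|x_{t-1}-x^S\|+CL^3\omega .
\]
This proves the first bound. For the second, apply \eqref{eq:tau} with $v'=g^S-\Sigma(x_R-x^S)+\xi'$ and $v''=\xi''$, where $\xi'+\xi''=\Pi\Xi_{R+1}z_R$.

(ii). We divide the proof into three steps.

\underline{Step 1}. We expand the iterate according to the number of noise factors. Let $z_t^{(0)}$ be the deterministic sequence obtained by setting every $\Xi_u$ to zero. By \eqref{eq:rec},
\[
z_t=z_t^{(0)}-\eta\sum_{u=1}^tM^{t-u}P_S\Xi_uz_{u-1}.
\]
Therefore $z_t=\sum_{k=0}^tz_t^{(k)}$, where
\begin{equation}\label{eq:chaos}
z_t^{(k)}=-\eta\sum_{u=1}^tM^{t-u}P_S\Xi_uz_{u-1}^{(k-1)},\qquad k\ge1.
\end{equation}
All these vectors are supported on $S\cup\{0\}$, and $z^{(k-1)}_{u-1}$ is independent of $\Xi_u$. For fixed $z$, \eqref{eq:noise} gives $\|P_S\Xi z\|_{L^4}\le CL\omega\|z\|$. Since $\sum_u\rho^{t-u}\le C$ and $CL\omega\le n^{-\eps/5}$, induction yields
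\begin{equation}\label{eq:decay}
\max_t\|z_t^{(k)}\|_{L^4}\le Cn^{-k\eps/5},\qquad k\ge0,
\end{equation}
with $C$ independent of $k$.

Put $D=\hat g_\ell-\E\hat g_\ell$. Then $D=\sum_{k\ge1}D_k$, where
\[
D_k=(\Gamma z_R^{(k)})_\ell+(\Xi_{R+1}z_R^{(k-1)})_\ell .
\]
Each $D_k$ is a sum of terms that are multilinear in exactly $k$ distinct matrices $\Xi_u$. Hence the $D_k$ are centered and mutually orthogonal. Also $|\E\hat g_\ell-g^S_\ell|\le C\rho^R\le L/m$.

\underline{Step 2}. We show that
\begin{equation}\label{eq:D42}
\|D\|_{L^4}\le C(\|D\|_{L^2}+L/m).
\end{equation}
Consider the following two assertions, in which $C_k$ may depend on $k$ as well.
\begin{enumerate}
\item[($\mathrm A_k$)] For every matrix $B$ and $t\le R$, $\ \|Bz_t^{(k)}\|_{L^4}\le C_k\big(\|Bz_t^{(k)}\|_{L^2}+L\|B\|_F/m\big)$.
\item[($\mathrm B_k$)] For all matrices $B_1,\dots,B_{R+1}$, the sum $W=\sum_uB_u\Xi_uz_{u-1}^{(k-1)}$ satisfies
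\[
\|W\|_{L^4}\le C_k\Big(\|W\|_{L^2}+\frac Lm\Big(\sum_u\|B_u\|_F^2\Big)^{1/2}\Big).
\]
\end{enumerate}
Assertion ($\mathrm A_0$) is trivial. By \eqref{eq:chaos}, ($\mathrm B_k$) implies ($\mathrm A_k$): take $B_u=-\eta BM^{t-u}P_S$ for $u\le t$ and $B_u=0$ otherwise.

To see that ($\mathrm A_{k-1}$) implies ($\mathrm B_k$), put $\bar P=P_{S\cup\{0\}}$ and
\[
B_u'=\big(\bar P\,\E[\Xi B_u^TB_u\Xi]\,\bar P\big)^{1/2}.
\]
Then $\|B_u\Xi z\|_{L^2}=\|B_u'z\|$ for every fixed $z$ supported on $S\cup\{0\}$. Because $\Xi$ is symmetric, we can apply \eqref{eq:noise} to the rows of $B_u$ and obtain
\[
\|B_u'\|_F^2=\E\|\bar P\Xi B_u^T\|_F^2\le C\big(\omega^2+w(S)^2+1/m\big)\|B_u\|_F^2\le\|B_u\|_F^2 .
\]
The summands of $W$ are martingale differences. We use in turn \eqref{eq:MZ} with $q=4$, then \eqref{eq:42} conditionally on the earlier folds together with \eqref{eq:decay}, and then ($\mathrm A_{k-1}$):
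\begin{align*}
\|W\|_{L^4}^2&\le C\sum_u\|B_u\Xi_uz_{u-1}^{(k-1)}\|_{L^4}^2
\le C\sum_u\Big(\|B_u'z_{u-1}^{(k-1)}\|_{L^4}^2+\frac{L^2}{m^2}\|B_u\|_F^2\Big)\\
&\le C_k^2\sum_u\Big(\|B_u'z_{u-1}^{(k-1)}\|_{L^2}^2+\frac{L^2}{m^2}\|B_u\|_F^2\Big).
\end{align*}
Since $\sum_u\|B_u'z_{u-1}^{(k-1)}\|_{L^2}^2=\|W\|_{L^2}^2$, this is ($\mathrm B_k$). Both assertions therefore hold for every $k\ge1$.

By \eqref{eq:chaos}, $D_k$ is a sum of the form $W$ with $\sum_u\|B_u\|_F^2\le C$. Let $k_0=\lceil5/\eps\rceil$. For $k\le k_0$, assertion ($\mathrm B_k$) and orthogonality give $\|D_k\|_{L^4}\le C(\|D\|_{L^2}+L/m)$. For the other terms, \eqref{eq:noise} and \eqref{eq:decay} give
\[
\sum_{k>k_0}\|D_k\|_{L^4}\le C\sum_{k>k_0}n^{-(k-1)\eps/5}\le C/n .
\]
This proves \eqref{eq:D42}.

\underline{Step 3}. If $\|D\|_{L^2}\le L/m$, then $|D|\le2L/m$ with probability at least $3/4$, and (ii) follows. Otherwise \eqref{eq:D42} gives $\|D\|_{L^4}\le C\|D\|_{L^2}$. By H\"older's inequality,
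\[
\E|D|\ge\|D\|_{L^2}^3/\|D\|_{L^4}^2\ge c\|D\|_{L^2}.
\]
As $D$ is centered, $\E D_+=\E D_-=\E|D|/2$. The Cauchy--Schwarz inequality now shows that $\Prob(D>0)\ge c$ and $\Prob(D<0)\ge c$. On one of these two events $|\hat g_\ell|\ge|\E\hat g_\ell|\ge|g_\ell^S|-L/m$.
\end{proof}

\begin{lemma}[Screening]\label{lem:screen}
Let $T\ne\varnothing$ satisfy $\nu(T)\le n^{-\eps}$, and let $(S_R,\hat x)$ be the output of Step 1 of the estimator. With probability at least $1-2(pn)^{-8}$,
\[
\|x^*_{S_R^c}\|\le C\big(\|x^*_{T^c}\|+L^3w(T)\big),\qquad \|\hat x-x^*\|\le C\big(\|x^*_{T^c}\|+L^3\omega\big).
\]
\end{lemma}

\begin{proof}
We have $w(T)^2\le CL^{10}\nu(T)\le\omega^2/L^2$. Also $w(S_j)^2\le j\omega^2\le4L^2\omega^2$, so Lemma \ref{lem:round} applies conditionally in every round.

We start with two deterministic inequalities. Let $v=x^T-x^S$ be the difference of the minimizers for $T$ and $S$. It is supported on $S\cup T$, and $g^S$ vanishes on $S$. Hence
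\begin{equation}\label{eq:g1}
\calE(S)-\calE(T)=2\langle g^S,v\rangle-\langle v,\Sigma v\rangle\le2\|P_Tg^S\|\|v\|-\kappa^{-1}\|v\|^2\le\kappa\|P_Tg^S\|^2 .
\end{equation}
For $S'\supset S$, the competitor $x^S+\eta P_{S'}g^S$ shows that
\begin{equation}\label{eq:g2}
\calE(S')\le\calE(S)-\eta\|P_{S'}g^S\|^2 .
\end{equation}

Let $\calE_*=C_1(\calE(T)+L^6w(T)^2)$, where $C_1\ge2$ is chosen below. Condition on the first $j-1$ rounds, write $S=S_{j-1}$, and suppose that $\calE(S)>\calE_*$. Then $\|P_Tg^S\|^2\ge\calE(S)/(2\kappa)$ by \eqref{eq:g1}.

Let $\tau_0$ be the bound on $\tau(\hat g,\omega)$ in Lemma \ref{lem:round}(i). Call $\ell\in T$ \emph{large} if $|g^S_\ell|>(\tau_0+3L)w_\ell$. The other elements of $T$ contribute to $\|P_Tg^S\|^2$ at most
\[
(\tau_0+3L)^2w(T)^2\le C\big(L^6w(T)^2+\calE(S)/L^2\big)\le C(C_1^{-1}+L^{-2})\calE(S)\le\frac{\calE(S)}{4\kappa},
\]
provided that $C_1$ is large enough. So the large elements contribute at least $\calE(S)/(4\kappa)$.

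Since $w_\ell\ge1/m$, the two parts of Lemma \ref{lem:round} show that each large $\ell$ belongs to $S_j$ with conditional probability at least $c-(pn)^{-8}\ge c/2$. By \eqref{eq:g2}, the conditional mean of $\calE(S_j)$ is at most $(1-c)\calE(S)$, with a new constant $c$. The sequence $\calE(S_j)$ is nonincreasing, and therefore
\[
\E\big[\calE(S_R)\bm1\{\calE(S_R)>\calE_*\}\big]\le C(1-c)^R .
\]
As $\calE_*\ge n^{-2}$ and $R\ge L^2$, we have $\calE(S_R)\le\calE_*$ with probability at least $1-(pn)^{-8}$.

Finally, $\calE(T)\le\kappa\|x^*_{T^c}\|^2$ and $\|x^*_{S_R^c}\|^2\le\|x^*-x^{S_R}\|^2\le\kappa\calE(S_R)$. This gives the first bound. The second follows by applying Lemma \ref{lem:round}(i) to $\hat x=\Fit(S_R)$.
\end{proof}

\section{Proofs for Section \ref{sec:sep}}

\subsection{Proof of Theorem \ref{thm:upper}}
Let $T=\supp\beta$, $\theta=\hat\beta-\beta$ and $r=\Sigma^{-1}a$. Apply Lemma \ref{lem:screen} to $b=\E[XY]$ with the set $T$, and to $b=a$ with a nonempty set attaining $e(a)$. (If $\beta=0$, use any singleton in the first application.) With probability at least $1-4(pn)^{-8}$,
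\begin{equation}\label{eq:pilot}
\|\beta_{\hat S^c}\|\le CL^3w(T),\qquad\|\theta\|\le CL^3\omega,\qquad\|\tilde r-r\|\le C(e(a)+1/L).
\end{equation}
In particular $\|\tilde r\|\le C$. Let $\Xi_0,\dots,\Xi_R$ correspond to the folds used for balancing. With probability at least $1-(pn)^{-8}$, fold $0$ is regular for $(\tilde r,\theta)$ and fold $t+1$ is regular for $(a_t,\theta)$ for all $t<R$. We work on the intersection of these events.

\underline{Step 1}. We bound the balancing sequence. By \eqref{eq:bal},
\begin{equation}\label{eq:v}
v_0=\Sigma(r-\tilde r)-\Pi\Xi_0\tilde r,\qquad v_{t+1}=(I-\eta\Sigma)a_t-\eta\Pi\Xi_{t+1}a_t .
\end{equation}
Each set $\hat S\cup\Sel(v_t,L^{-3})$ has weight at most $2L\omega+L^{-3}\le3L^{-3}$. Since \eqref{eq:allS} holds for all sets at once,
\[
\|a_0\|\le C(e(a)+1/L),\qquad\|a_{t+1}\|\le(\rho+C/L)\|a_t\|\le\rho_1\|a_t\|.
\]
It follows that
\begin{equation}\label{eq:rhat}
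\sum_t\|a_t\|\le C,\qquad\|a_R\|\le Cn^{-2},\qquad\|\hat r-r\|\le C(e(a)+1/L),\qquad\|\hat r\|\le C .
\end{equation}
Let $d_t=v_t-a_t$ be the discarded part, which vanishes on $\hat S$. By \eqref{eq:regular}, \eqref{eq:tau} and \eqref{eq:v}, the entries satisfy $|d_{0,\ell}|\le CL^3w_\ell$ and $|d_{t+1,\ell}|\le CL^3\|a_t\|w_\ell$. Hence $\bar d=\sum_{t=0}^Rd_t$ satisfies
\begin{equation}\label{eq:d}
P_{\hat S}\bar d=0,\qquad|\bar d_\ell|\le CL^3w_\ell\quad\text{for all }\ell .
\end{equation}

\underline{Step 2}. We bound the bias. The main sample is independent of $\calT$, so $\E[\hat\zeta_{\bi}\mid\calT]=-\hat r^T\Sigma\theta$ and
\[
\E[\hat\psi(a)\mid\calT]-a^T\beta=\theta^T(a-\Sigma\hat r).
\]
Summing the identities \eqref{eq:v} gives
\[
a-\Sigma\hat r=\bar d+a_R+\Pi\Xi_0\tilde r+\eta\sum_{t=0}^{R-1}\Pi\Xi_{t+1}a_t .
\]
Because $\hat\beta$ is supported on $\hat S$, \eqref{eq:pilot} and \eqref{eq:d} yield
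\[
|\theta^T\bar d|\le CL^3\sum_{\ell\in T\setminus\hat S}w_\ell|\beta_\ell|\le CL^3w(T)\|\beta_{\hat S^c}\|\le CL^6w(T)^2\le CL^{16}\nu_\beta .
\]
By \eqref{eq:rhat} and the last bound in \eqref{eq:regular}, the remaining terms contribute at most
\[
Cn^{-2}+CL^2m^{-1/2}\|\theta\|\le CL^{15/2}n^{-1/2-\eps/4}\le Cn^{-1/2-\eps/8}.
\]

\underline{Step 3}. We turn to the scores. Since $\|\hat r\|$ and $\|\hat\beta\|$ are bounded, $\hat\zeta_{\bi}$ is conditionally a product of two variables with bounded $\psi_2$-norms. Its conditional $\psi_1$-norm is therefore bounded. Cells that share no unit are conditionally independent, and the pairs of cells that share a unit form a fraction at most $C/n$ of all pairs in the main sample. Thus $\Var(\bar\zeta\mid\calT)\le C/n$. Lastly,
\[
\hat\zeta_{\bi}-\zeta_{\bi}=(\hat r-r)^TX_{\bi}\,(Y_{\bi}-X_{\bi}^T\beta)-(\hat r^TX_{\bi})(X_{\bi}^T\theta).
\]
The conditional $L^2$-norm of this difference is at most $C(\|\hat r-r\|+\|\theta\|)$, which proves \eqref{eq:score}. \qed

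\subsection{Proof of Theorem \ref{thm:lower}}
We use Le Cam's method in the following form. Suppose that $\beta_1=0$ under one law, and that $\beta_1=\delta$ under every component of a mixture. If the $\chi^2$-divergence of the mixture from the first law is at most $1$, their total variation distance is at most $1/2$. Every estimator then errs by at least $|\delta|/2$ with probability at least $1/4$ under one of these laws. It suffices to obtain each of the three terms in the theorem separately.

\underline{Step 1}. We construct a testing problem for $M$ independent observations. Let $1\le k\le M$ and $t=M^{-1/2}$. Divide $k^2$ coordinates into $k$ groups of size $k$, and let $S$ contain one uniformly chosen element of each group. Under $\Prob_0$, the vector $(Y,D,W)$ is uniform on $\{\pm1\}^{2+k^2}$. Under $\Prob_S$, its density with respect to $\Prob_0$ is
\[
1+(Y+D)\mu_S(W),\qquad \mu_S(W)=\tfrac12\sin\Big(t\sum_{\ell\in S}W_\ell\Big).
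\]
Take $X=(D,W^T)^T$. Under each law $W$ is uniform and $Y,D$ are bounded, so the sub-Gaussian constant is absolute.

Under $\Prob_0$ we have $\Sigma=I$ and $\beta=0$. Under $\Prob_S$ we have $\E[YD]=0$ and
\[
\E[YW]=\E[DW]=v:=\tfrac12\sin t\,\cos^{k-1}t\;\bm1_S .
\]
Since $kt^2\le1$, we have $ck/M\le\|v\|^2\le1/4$. The eigenvalues of $\Sigma$ thus lie in $[1/2,3/2]$. Solving the normal equations gives
\[
\beta=\big(\delta,(1-\delta)v^T\big)^T,\qquad\delta=-\frac{\|v\|^2}{1-\|v\|^2}.
\]
So $\beta$ has $k+1$ nonzero entries, $\delta$ does not depend on $S$, and $|\delta|\ge ck/M$.

Let $S'$ be an independent copy of $S$, and let $H=|S\cap S'|$, which is binomial with parameters $k$ and $1/k$. Averaging first over the coordinates outside $S\cap S'$, we find
\[
0\le\E_0[\mu_S\mu_{S'}]=\tfrac14\cos^{2(k-H)}t\;\E_0\sin^2\Big(t\sum_{\ell\in S\cap S'}W_\ell\Big)\le\frac{H}{4M}.
\]
For $M$ observations, the $\chi^2$-divergence of the mixture is therefore
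\[
\E_{S,S'}\big(1+2\E_0[\mu_S\mu_{S'}]\big)^M-1\le\E e^{H/2}-1\le\exp(e^{1/2}-1)-1<1 .
\]

\underline{Step 2}. We embed this problem in an array. Order the dimensions so that $N_1\le N_2\le\dots\le N_K$. In each construction, pad $X$ to length $p$ with independent random signs attached to the pair $(i_1,i_2)$. The padding carries no information. There is room for it because we take $k\le s-1$, so that $k^2+1\le p$. Recall that a constant $x>0$ has $\psi_1$-norm $x/\log2<3x/2$.

First attach an independent copy of $(Y,D,W)$ to each pair $(i_1,i_2)$, with $M=N_*$ and $k=\min(s-1,N_*)$. The second moment matrix given any one unit is then $\Sigma$, so the coherence is below $3$. This gives the second term.

Next attach an independent copy to each value of $i_1$, with $M=n$ and $k=\min(s-1,\lfloor\sqrt{\phi/3}\rfloor,n)$. Given $U_1$, the second moment matrix is block diagonal with norm $k^2+1$. Given any other unit, it is $\Sigma$. The coherence is therefore at most $3(k^2+1)/2\le3k^2\le\phi$. This gives the third term.

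Finally, attach to each value of $i_1$ a pair $(Y,D)$ of symmetric signs, with $\E[YD]=0$ or $\E[YD]=(2n)^{-1/2}$, and let $X$ consist of $D$ and the padding. Then $\beta_1=\E[YD]$, the other coefficients vanish, and the coherence is below $3$. The $\chi^2$-divergence is $(1+1/(2n))^n-1<1$. This gives the first term. \qed

\subsection{Proof of Corollary \ref{cor:phase}}
Here $L=n^{o(1)}$. If $\alpha<1/2$, apply Theorem \ref{thm:upper} with $J=[p]$ and $\eps=1/2$, so that $\nu_\beta\le s/n$. If $\gamma<1$ and $\alpha<2$, apply it with $J=\varnothing$ and $\eps=\min(1-\gamma,2-\alpha)/2$, so that $\nu_\beta\le s/n^2$. Chebyshev's inequality gives (i) and the upper bound in (iii). Theorem \ref{thm:lower} gives (ii) and the lower bound in (iii). \qed

\subsection{Proof of Theorem \ref{thm:boot}}
We use the following special case of Theorems 1 and 2 of CKS. Consider a centered array of the form \eqref{eq:AH} in $\R^d$, with smallest cluster size $n'$ and largest cluster size $\overline N$. Suppose that its coordinates have bounded $\psi_1$-norms, that their projections on each unit have variances bounded away from zero, and that $\log(d\overline N)=O(n'^{1/8})$. Then there is a centered Gaussian vector $G$, with variances bounded away from zero, whose law approximates that of $\sqrt{n'}$ times the sample mean with error $o(1)$ uniformly over rectangles. With probability $1-o(1)$, it approximates the conditional law of $\sqrt{n'}S^{MB}$ in the same sense. The error terms depend only on $n'$, $K$ and the stated bounds.

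The events of Theorem \ref{thm:upper} hold for all $a^j$ at once with probability tending to one. Condition on $\calT$ in their intersection. By \eqref{eq:score} and \eqref{eq:nondeg}, the projections of $\hat\zeta^j_{\bi}$ have variances at least $\underline\sigma^2/4$ for large $n$. The quoted result thus applies to the conditionally centered scores on the main sample. Centering does not change $S^{MB}$.

It follows that, with probability $1-o(1)$, $\sqrt{n'}\hat c_\vartheta$ lies between the quantiles of $\max_j|G_j|$ of orders $\vartheta-o(1)$ and $\vartheta+o(1)$. By \eqref{eq:main}, the estimation errors differ from the centered means of the scores by $o((nL)^{-1/2})$, uniformly in $j$. Nazarov's inequality \cite[Lemma A.1]{CCK} bounds the probability that $\max_j|G_j|$ falls in an interval of length $x$ by $Cx\sqrt{\log d}$. These differences therefore change the coverage probability by $o(1)$. Averaging over $\calT$ finishes the proof. \qed

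\section{Proofs for Sections \ref{sec:joint} and \ref{sec:app}}

\subsection{Proof of Theorem \ref{thm:joint}}
On a product of $K$ disjoint blocks, distinct vectors $\bi\odot\be$ give distinct sets $\{\bi\odot\be\}^+$. Each fold is therefore an $m\times\dots\times m$ array of the form \eqref{eq:AH}, with the same map $\mathfrak g$. The folds and the main sample involve disjoint latent variables. The proof of Theorem \ref{thm:upper} uses only one further fact about the main sample, namely that a fraction at most $C/n$ of its pairs of cells share a unit. This remains true.

In the proof of Theorem \ref{thm:lower}, attach the pair-level variables to $\{i_1,i_2\}$ and the unit-level variables to $i_1$. There are at most $n^2$ and $n$ independent copies, respectively, so the divergence bounds persist. Corollary \ref{cor:phase} follows as before.

For Theorem \ref{thm:boot}, use Theorems 3 and 4 of CKS in place of their Theorems 1 and 2. These have the same conclusions for \eqref{eq:AHJ}, with the variance condition imposed on the sum of the $K$ projections. Replacing $\zeta^j$ by $\hat\zeta^j$ changes the standard deviation of this sum by at most $K$ times the left side of \eqref{eq:score}. \qed

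\subsection{Proof of Proposition \ref{prop:fe}}
Group the latent variables of rows $2i-1$ and $2i$, and likewise those of the columns and cells. After recoding each group as a single uniform variable, $(\tilde Z_{ij})$ has the form \eqref{eq:AH} with smallest cluster size $\lfloor n/2\rfloor$. Given the row variables, two cells of the same row are i.i.d. Hence, for $u\in\R^p$,
\[
\E[(u^T\tilde X_{ij})^2\mid U_{(2i-1,0)},U_{(2i,0)}]\le\Var(u^TX_{2i-1,1}\mid U_{(2i-1,0)})+\Var(u^TX_{2i,1}\mid U_{(2i,0)}),
\]
and the same holds for columns. The coherence of $\tilde X$ is thus at most $2n^{1-\eps}\le\lfloor n/2\rfloor^{1-\eps/2}$ for large $n$. Apply Theorem \ref{thm:upper}. \qed

\end{document}
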